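\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\bmesh}{\mathcal{S}_H}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\crl}{curl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[Auxiliary space preconditioners on cut meshes]{Auxiliary Space Preconditioners for Lowest Order Mixed Virtual Elements on Cut Meshes}
\author{Claude}
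\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a discrete regular decomposition for lowest order facet and edge virtual elements, on contractible domains in two and three dimensions, for a class of meshes that allows arbitrarily high aspect ratios and arbitrarily small facets, edges and elements. An element may be star-shaped with respect to a ball of comparable size, a rectangular box, or a piece cut from a nondegenerate simple convex polytope by any hyperplane. The number of mesh entities per cell of a shape-regular background mesh must be bounded. The estimates hold in the assembled inner products, with trace-type stabilizations whose edge weights in 3D are capped by the element volume. They yield Hiptmair--Xu preconditioners, with smoother blocks of bounded size, whose condition numbers depend neither on the mesh size nor on the position of the cuts. We also analyze the preconditioner of Boon and Nilsson, which has a diagonal smoother. With natural boundary conditions, it is robust on quasi-uniform meshes of nondegenerate convex polygons cut by any straight line. In 3D, a layer of thickness $\epsilon$ in a mesh of size $H$ can force a condition number of order at least $H/\epsilon$, whichever diagonal is used.
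\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Virtual Element Method (VEM) makes it easy to fit a mesh to an interface: one cuts the cells of a background mesh and keeps the pieces as elements. The pieces can be arbitrarily thin or small, and the resulting linear systems are badly conditioned. Our aim is to precondition the $H^{\dive}$ and $H^{\crl}$ problems on such meshes, with bounds that hold for every position of the cut.

We work in the auxiliary space framework of Xu \cite{Xu} and Hiptmair and Xu \cite{HX}. Boon and Nilsson \cite{BN} carried it over to facet and edge virtual elements of lowest order. Their main theorem \cite[Thm.~3.11]{BN} is a discrete regular decomposition, from which a mesh-independent condition number follows. It requires strictly convex elements and facets, and all mesh entities must be nondegenerate and of one size $h$. In planar experiments outside this theory \cite[Sec.~5.3]{BN}, they observed that the preconditioner remains robust when a straight cut produces aspect ratios above $10^6$. They also asked whether the mesh assumptions, convexity in particular, can be weakened.

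Several other works are close to this question. Error estimates for VEM on cut meshes are given in \cite{CC,CCG21,Guo}. Cao, Chen and Guo \cite{CCG23} combined the Hiptmair--Xu preconditioner with a block smoother near the interface for an immersed VEM. Hu and Wang \cite{HW} analyzed multigrid with a block smoother for a scalar problem on fitted anisotropic meshes, and Badia and Manyer \cite{BaM} developed multigrid preconditioners for unfitted discretizations of the de Rham complex. The recent stability theory of Dong, Han and Huang \cite{DHH} covers virtual complexes of any order, provided that each entity is uniformly star-shaped and comparable in size to the elements that contain it. We know of no earlier cut-independent condition number bound for a nodal auxiliary space preconditioner for facet or edge virtual elements.

Our contributions are the following. All of them refer to the discrete inner products of Section~\ref{sub:model}.
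\begin{itemize}
\item We prove a regular decomposition in 2D and 3D (Theorem~\ref{thm:main}). It assumes a bound on the number of mesh entities per background simplex, and two inequalities on each element. We verify these inequalities for uniformly star-shaped elements, which may be non-convex and have small facets and edges, for boxes of any aspect ratio, and for arbitrary hyperplane cuts of nondegenerate simple convex polytopes (Theorem~\ref{thm:admissible}). The meshes of \cite{BN} are included, and quasi-uniformity is not needed.
\item Under the same assumptions we obtain uniformly bounded condition numbers (Theorem~\ref{thm:precond}). The smoother has blocks of bounded size. For facet elements, all global solves are piecewise linear problems on the uncut background mesh. For edge elements, one scalar solve on the actual mesh remains.
\item In 2D, the preconditioner of \cite{BN}, with its diagonal smoother and its nodal virtual spaces, is robust for every straight cut of a quasi-uniform mesh of nondegenerate convex polygons, under natural boundary conditions (Theorem~\ref{thm:2d}).
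\item In 3D, it is not robust. We give a cut mesh on which no choice of diagonal smoothers and nodal solvers gives a bounded condition number (Theorem~\ref{thm:3d}).
\end{itemize}

The outline of the decomposition is that of \cite{HX,BN}. Vertex patch smoothers for these problems go back to Arnold, Falk and Winther \cite{AFW}, and Zhu \cite{Zhu} used a simplicial auxiliary space for nodal VEM. As in \cite{CCG21}, the analysis replaces virtual functions by other functions with the same degrees of freedom. Two ingredients take the place of the usual trace and inverse inequalities, which degenerate on thin elements. The first is an inequality for facet \emph{means} that survives every cut. The second is a bound on edge integrals that does not involve the shapes of the elements.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:decomp} proves the decomposition. The preconditioners are constructed in Section~\ref{sec:precond}, and diagonal smoothers are treated in Section~\ref{sec:diag}. Section~\ref{sec:conclusion} lists what remains open.

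\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Regular potentials}

Let $\Omega\subset\RR^n$, $n\in\{2,3\}$, be a bounded, contractible Lipschitz polytope. We write $\|\cdot\|_U$, $\|\cdot\|_{1,U}$ and $|\cdot|_{1,U}$ for the $L^2$ norm, the $H^1$ norm and the $H^1$ seminorm on $U$, and omit $U=\Omega$. The mean of $u$ over $U$ is $\bar u_U$. We identify $k$-forms with scalar fields for $k\in\{0,n\}$ and with vector fields otherwise. The differential $d$ is then $\grad,\crl,\dive$ in 3D, and the rotated gradient followed by $\dive$ in 2D. Unless stated otherwise, the boundary conditions are either natural or essential on all of $\partial\Omega$.

The constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ depend only on $\Omega$ and on the parameters $N$, $\gamma$, $\theta$ introduced below.

\begin{lemma}[Regular potentials]\label{lem:potential}
Let $k\in\{n-2,n-1\}$ and let $w\in L^3(\Omega)$ be a $(k+1)$-form with $dw=0$. In the essential case, assume that $w$ has zero normal trace if $k=n-2$, and zero mean if $k=n-1$. Then there is a $k$-form $\psi\in W^{1,3}(\Omega)$, with zero trace in the essential case, such that $d\psi=w$ and $\|\psi\|_1\lesssim\|w\|$.
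\end{lemma}
\begin{proof}
We use \cite[Thm.~1.1]{CM}. On our domain it states that, for integers $m\ge0$ and $1<p<\infty$, each closed form of positive degree in $W^{m,p}(\Omega)$ has a potential in $W^{m+1,p}(\Omega)$. The same holds for forms on $\RR^n$ supported in $\overline\Omega$, if $n$-forms are required to have zero mean.

Let $w\neq0$. The open mapping theorem gives a potential $\psi_1$ with $\|\psi_1\|_1\lesssim\|w\|$, and there is also a potential $\psi_2\in W^{1,3}$. If $k=0$, they differ by a constant and we take $\psi=\psi_1$. Otherwise $\psi_1-\psi_2=dq$ with $q\in H^2(\Omega)$, or $q\in H^2_0(\Omega)$ in the essential case. Choose a smooth $\tilde q$, compactly supported in the latter case, with $\|d(q-\tilde q)\|_1\le\|w\|$. Then $\psi=\psi_2+d\tilde q$ has the required properties.
\end{proof}

\subsection{Virtual element spaces of lowest order}

Let $\mesh$ be a polytopal mesh of $\Omega$. Its elements $K$, flat facets $F$, straight edges $E$ and nodes form a regular cell complex of closed Lipschitz polytopes. Each entity $\sigma$ has an orientation, a measure $|\sigma|$ and a centroid $x_\sigma$. Unit normals and tangents are denoted by $\nu_F$ and $t_E$. When we work on a single element, its facets are oriented outward.

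Let $V_h^k$ be the lowest order virtual element spaces of \cite{BBDMR,BM}, as recalled in \cite[Sec.~2.5]{BN}. We identify $v\in V_h^k$ with its degrees of freedom $v_\sigma$, $\dim\sigma=k$. These are nodal values, edge circulations, facet fluxes or element integrals. In the essential case, $v_\sigma=0$ for $\sigma\subset\partial\Omega$. The basis function of $\sigma$ is $b_\sigma$.

By Stokes' theorem, $(dv)_\tau$ is the signed sum of the $v_\sigma$ over $\sigma\subset\partial\tau$. So $(V_h^\bullet,d)$ is the cellular co-chain complex of $\overline\Omega$, taken relative to $\partial\Omega$ in the essential case. Contractibility, with Lefschetz duality in the relative case, gives
\begin{equation}\label{eq:exact}
\{v\in V_h^k: dv=0\}=dV_h^{k-1},\qquad 0<k<n.
\end{equation}

The canonical interpolant is defined by $(\Pi g)_\sigma=\int_\sigma g$. For $k\ge n-2$ it is continuous on $W^{1,3}(\Omega)$, since functions in that space have traces in codimension one and two.

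For $0<k<n$, the mean $P_Kv\in\RR^n$ of a virtual function over $K$ is given by
\begin{subequations}\label{eq:P}
\begin{align}
|K|\,P_Kv&=\sum_{F\subset K}v_F\,(x_F-x_K), && k=n-1,\label{eq:Pfacet}\\
|K|\,P_Kv&=\sum_{E\subset K}v_E\,m_E,\quad m_E:=\tfrac12(x_{F^+}-x_{F^-})\times(x_E-x_K), && k=1,\ n=3.\label{eq:Pedge}
\end{align}
\end{subequations}
Here $F^\pm$ are the two facets of $K$ that contain $E$, and $t_E$ runs counterclockwise around $F^+$ as seen from outside. These formulas come from integration by parts and the moment conditions in the local spaces. The reader may take them as definitions. The divergence theorem gives
\begin{equation}\label{eq:magic}
\sum_{F\subset K}|F|\,(\nu_F\cdot\xi)\,(x_F-x_0)=|K|\,\xi,\qquad \xi,x_0\in\RR^n,
\end{equation}
so that $P_K\Pi\xi=\xi$ in the facet space.

\subsection{Model problems}\label{sub:model}

Each element carries a stabilization length $h_K\ge\diam K$. Typical choices are its own diameter and the diameter of the cell from which it was cut. The trace-type stabilization norm of \cite{BM} and \cite[Lem.~2.7]{BN} reads
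\[
|v|_{s,K}^2:=h_K^{n-k}\sum_{\sigma\subset K}\frac{v_\sigma^2}{|\sigma|},\qquad v\in V_h^k,\quad k>0.
\]
The discrete $L^2$ norms are $\|v\|_h^2:=\sum_K\|v\|_{h,K}^2$, where
\begin{equation}\label{eq:mass}
\|v\|_{h,K}^2:=
\begin{cases}
v_K^2/|K|, & k=n,\\[2pt]
|K||P_Kv|^2+|v-\Pi P_Kv|_{s,K}^2, & k=n-1,\\[2pt]
|K||P_Kv|^2+\displaystyle\sum_{E\subset K}\min\{h_K^2|E|,|K|\}\Big(\frac{v_E}{|E|}-P_Kv\cdot t_E\Big)^2, & k=1,\ n=3.
\end{cases}
\end{equation}
The cap $|K|$ on the edge weights is discussed in Remark~\ref{rem:cap}. On the meshes of \cite{BN} it changes the weights by bounded factors, and $\|\cdot\|_h$ is then equivalent to the $L^2$ norm of the virtual function \cite{BM}.

For $0<k<n$, we wish to precondition the symmetric positive definite operator $A$ on $V_h^k$ given by
\[
\langle Av,v\rangle=\|v\|_A^2:=\|v\|_h^2+\|dv\|_h^2 .
\]
This is the assembled $H^{\dive}$ problem if $k=n-1$, and the assembled $H^{\crl}$ problem if $k=1$ and $n=3$.

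\subsection{Assumptions on the mesh}

The first assumption limits the local number of unknowns. It places no lower bound on the size of any entity, and the two meshes need not be nested.

\begin{assumption}[Background mesh]\label{ass:background}
There are a conforming simplicial mesh $\bmesh$ of $\Omega$ and a number $N$ such that:
\begin{enumerate}
\item the diameter $H_S$ of each $S\in\bmesh$ is at most $N$ times its inradius;
\item $h_K\le NH_S$ whenever $K\in\mesh$ meets $S\in\bmesh$;
\item each $S$ meets at most $N$ elements, and each element has at most $N$ facets, edges and nodes.
\end{enumerate}
\end{assumption}

The second assumption concerns one element at a time. Geometric conditions that imply it are given in Section~\ref{sub:admissible}. Let $[g]_K:=(|K|^{-1}\int_K|g|^{3/2})^{2/3}$.

\begin{assumption}[Admissible elements]\label{ass:shape}
There is a number $\gamma$ such that each $K\in\mesh$ satisfies
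\begin{equation}\label{eq:means}
\sum_{F\subset K}|F|\,(\bar u_F-\bar u_{\partial K})^2\le\gamma^2h_K|K|\,[\nabla u]_K^2,\qquad u\in W^{1,3/2}(K),
\end{equation}
and, for $0<k<n$ and all $v$ in the local space $V_h^k(K)$,
\begin{equation}\label{eq:upper}
\|v\|_{h,K}\le\gamma\big(|v|_{s,K}+h_K\|dv\|_{h,K}\big).
\end{equation}
\end{assumption}

\subsection{The auxiliary nodal space and the patch spaces}

Let $W_H^k$ be the space of continuous, piecewise linear $k$-forms on $\bmesh$, with all components vanishing on $\partial\Omega$ in the essential case. For each vertex $z$ of $\bmesh$, boundary vertices included, let $\lambda_z$ be its hat function and $H_z$ the diameter of its support. Define
\[
V_z^k:=\{v\in V_h^k: v_\sigma=0\text{ whenever }\lambda_z\equiv0\text{ on }\sigma\}.
\]
These spaces have bounded dimension, and $dV_z^k\subset V_z^{k+1}$.

Let $\omega_K$ be the union of the simplices that meet $K$. Each of them contains a ball of radius $\gtrsim h_K$ within distance $h_K$ of $K$, so their number is bounded. Since $K$ is connected and touching simplices have comparable sizes, their diameters are all comparable to the largest one, which we call $H_K$. In particular, only boundedly many $\lambda_z$ are nonzero on $K$, and these satisfy $H_z\eqsim H_K$. Hence
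\begin{equation}\label{eq:overlap}
\Big\|\sum_zv_z\Big\|_A^2\lesssim\sum_z\|v_z\|_A^2,\qquad v_z\in V_z^k .
\end{equation}
The scaled trace inequality holds uniformly on all hyperplane sections of a simplex $S$, as one sees by extending from the reference simplex to $\RR^n$. Applied to the sets $F\cap S$, it gives
\begin{equation}\label{eq:bgtrace}
h_K\|\chi\|_{\partial K}^2\lesssim\|\chi\|_{\omega_K}^2+H_K^2|\chi|_{1,\omega_K}^2,\qquad\chi\in H^1(\Omega).
\end{equation}

\section{Regular decomposition on cut meshes}\label{sec:decomp}

We first identify admissible elements. We then construct regular potentials of discrete functions, estimate their interpolants, and assemble the decomposition.

\subsection{Admissible elements}\label{sub:admissible}

A convex polytope $T$ is called \emph{$\theta$-regular} if exactly $n$ facets meet at each vertex, and each vertex has distance at least $\theta\diam T$ from the hyperplane of every facet that does not contain it. Shape-regular simplices, cubes and triangular prisms are examples, as is any fixed strictly convex polygon.

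\begin{theorem}[Admissible elements]\label{thm:admissible}
Let $K$ have at most $N$ facets, edges and nodes, and let it be of one of the following types:
\begin{enumerate}[(i)]
\item $K$ is star-shaped with respect to a ball of radius $\theta\diam K$;
\item $K$ is a rectangular box;
\item $K$ is the intersection of a $\theta$-regular polytope with a half-space.
\end{enumerate}
In (ii) and (iii), the mesh entities of $K$ are its faces as a convex polytope. Then \eqref{eq:means} and \eqref{eq:upper} hold for every $h_K\ge\diam K$, with $\gamma$ depending only on $\theta$ and $N$.
\end{theorem}

\begin{proof}
\emph{Reduction.} The number $\bar u_{\partial K}$ minimizes the left side of \eqref{eq:means}, so we may replace it there by any other constant. For $k=n-1$, let $x_{\partial K}$ be the centroid of $\partial K$ and write
\[
|K|P_Kv=\sum_Fv_F(x_F-x_{\partial K})+(dv)_K\,(x_{\partial K}-x_K).
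\]
By the Cauchy--Schwarz inequality, \eqref{eq:means} for the coordinate functions implies the facet case of
\begin{equation}\label{eq:consistency}
|K|^{1/2}|P_Kv|\lesssim M:=|v|_{s,K}+h_K\|dv\|_{h,K}.
\end{equation}
For edge functions, the cap in \eqref{eq:mass} gives $\|v\|_{h,K}^2\lesssim|K||P_Kv|^2+|v|_{s,K}^2$. So it suffices to prove \eqref{eq:means}, the edge case of \eqref{eq:consistency}, and
\begin{equation}\label{eq:stab}
|v-\Pi P_Kv|_{s,K}\lesssim M,\qquad k=n-1.
\end{equation}
All three persist when $h_K$ is increased. We therefore assume $h_K=h:=\diam K$.

In all three cases, the Sobolev--Poincar\'e inequality $|K|^{-1/3}\|u-\bar u_K\|_{L^3(K)}\lesssim h[\nabla u]_K$ holds. It is standard in case (i). A convex $K$ is reduced to that case by the affine map that takes the unit ball to its John ellipsoid, and the linear part of this map has norm at most $h$. Suppose that $K$ is star-shaped about $x_0$. The divergence theorem, applied to $x-x_0$ and to $(u-\bar u_K)^2(x-x_0)$, and H\"older's inequality give
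\begin{equation}\label{eq:trace}
\sum_F\dist(x_0,\aff F)\,|F|=n|K|,\qquad
\sum_F\dist(x_0,\aff F)\,\|u-\bar u_K\|_F^2\lesssim h^2|K|[\nabla u]_K^2 .
\end{equation}

\emph{Case (i).} Let $x_0$ be the center of the ball. All distances in \eqref{eq:trace} are at least $\theta h$, which gives \eqref{eq:means} and $h|\partial K|\lesssim|K|$. For facet functions, therefore, $|\Pi P_Kv|_{s,K}^2\lesssim|K||P_Kv|^2$, and \eqref{eq:stab} follows from \eqref{eq:consistency}. For edge functions, $|m_E|\le h^2$ and $|K|\gtrsim h^3$ give $|K||P_Kv|^2\lesssim h\sum_Ev_E^2\le|v|_{s,K}^2$.

\emph{Case (ii).} If $F$ is normal to a side of length $\ell$, then $|F|=|K|/\ell$ and $|\bar u_F-\bar u_K|\le\ell[\nabla u]_K$. This gives \eqref{eq:means}. For facet functions, each component of $P_Kv$ is the average of its values on two opposite facets, so $|\Pi P_Kv|_{s,K}\le|v|_{s,K}$. For edge functions, $|m_E|=|K|/(4|E|)$ and $|K|\le h^2|E|$ give \eqref{eq:consistency}.

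\emph{Case (iii), geometry.} Let $K=T\cap\{\varphi\ge0\}$ with $\varphi$ affine and $|\nabla\varphi|=1$. Put $H=\diam T$, $\delta=\max_T\varphi>0$ and $\delta'=-\min_T\varphi$. Let $a$ be a vertex with $\varphi(a)=\delta$.

Let $G_1,\dots,G_n$ be the facets of $T$ at $a$, with normals $\nu_i$, and let $t_i$ be the unit direction of the edge that leaves $G_i$ at $a$. By $\theta$-regularity, this edge has length at least $\theta H$, and $|t_i\cdot\nu_i|\ge\theta$. Also $t_j\cdot\nu_i=0$ for $j\ne i$. So both $(t_i)$ and $(\nu_i)$ are uniformly well-conditioned bases, and $T$ contains a ball of radius $\gtrsim H$. Since $\varphi$ is affine,
\begin{equation}\label{eq:homothety}
K\supset a+\min\Big\{1,\frac{\delta}{\delta+\delta'}\Big\}(T-a),\qquad 0<\delta+\delta'\le H .
\end{equation}
If $\delta>\delta'$, case (i) applies. Assume $\delta\le\delta'$, and let $F_0=T\cap\{\varphi=0\}$. Every section of $K$ parallel to $F_0$ is mapped into $F_0$ by a homothety of ratio at least $1/2$, centered at a minimizer of $\varphi$. Hence
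\begin{equation}\label{eq:cutfacet}
|K|\le2^{n-1}\delta\,|F_0|.
\end{equation}

In the coordinates $x=a+\sum_iy_it_i$ we have $\varphi=\delta-\sum_is_iy_i$ with $s_i\ge0$. Set $\ell_i=\min\{\delta/s_i,H\}$, numbered so that $\ell_1\ge\dots\ge\ell_n$. Then $K$ contains $a$ and the points $a+\theta\ell_it_i$, and it lies in $\{0\le y_i\le\ell_i/\theta\}$. With $F_i=G_i\cap K$, we obtain $h\eqsim\ell_1$, $|K|\eqsim\ell_1\cdots\ell_n$ and $|F_i|\eqsim|K|/\ell_i$.

Call the facets of $K$ other than $F_0,\dots,F_n$ \emph{remote}. Their hyperplanes have distance at least $\theta h$ from $a$. Using \eqref{eq:trace} with $x_0=a$, and \eqref{eq:cutfacet} with $\delta\le h$, we find
\begin{equation}\label{eq:areas}
|F_i|\gtrsim|K|/h\quad(0\le i\le n),\qquad|F|\lesssim|K|/h\quad(F\text{ remote}).
\end{equation}

\emph{Case (iii), proof of \eqref{eq:means}.} Normalize $\bar u_{F_0}=0$ and let $g=[\nabla u]_K$. Use \eqref{eq:trace} with $x_0=a$. The term of $F_0$, together with \eqref{eq:cutfacet}, gives $|\bar u_K|\lesssim hg$. For remote $F$, \eqref{eq:trace} and \eqref{eq:areas} then give $|F|\bar u_F^2\lesssim h|K|g^2$, and hence $|F||\bar u_F|\lesssim|K|g$. By the divergence theorem,
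\[
\sum_{i=1}^n|F_i|\,\bar u_{F_i}\,\nu_i=\int_K\nabla u-\sum_{F\text{ remote}}|F|\,\bar u_F\,\nu_F .
\]
The basis $(\nu_i)$ is well-conditioned, so $|F_i||\bar u_{F_i}|\lesssim|K|g$. By \eqref{eq:areas}, this implies $|F_i|\bar u_{F_i}^2\lesssim h|K|g^2$.

\emph{Case (iii), proof of \eqref{eq:stab}.} Define $\xi\in\RR^n$ by $|F_i|\,\xi\cdot\nu_i=v_{F_i}$ for $1\le i\le n$. By \eqref{eq:areas}, $|K||\xi|^2\lesssim M^2$. The function $v'=v-\Pi\xi$ vanishes on $F_1,\dots,F_n$. On remote facets it satisfies $h(v'_F)^2/|F|\lesssim M^2$, so $|v'_F|\lesssim M|K|^{1/2}/h$. The total flux $(dv')_K=(dv)_K$ obeys the same bound, and therefore so does $v'_{F_0}$. With \eqref{eq:areas} we conclude that
\[
|v'|_{s,K}\lesssim M,\qquad\sum_F|v'_F|\lesssim M|K|^{1/2}/h .
\]
Let $\beta_F\le h$ be the width of $K$ in the direction $\nu_F$. By convexity, $\beta_F|F|\le n|K|$. Formula \eqref{eq:Pfacet} gives $|P_Kv'\cdot\nu_F|\lesssim\beta_FM/(h|K|^{1/2})$, so $h|F|(P_Kv'\cdot\nu_F)^2\lesssim M^2$ for every $F$. Since $v-\Pi P_Kv=v'-\Pi P_Kv'$, this proves \eqref{eq:stab}.

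\emph{Case (iii), proof of \eqref{eq:consistency} for edge functions.} If $\ell_3\ge\theta H$, case (i) applies. Otherwise $y_3\le\ell_3<\theta H$ on $K$, and so $\varphi<0$ at every vertex of $T$ outside $G_3$. We show that $K$ is then a possibly degenerate prism between $F_3$ and $F_0$.

Let $p$ be a vertex of $F_3$. If $\varphi(p)=0$, set $p'=p$. If $\varphi(p)>0$, then $p$ is a vertex of $T$, and exactly one edge of $T$ leaves $G_3$ at $p$. Let $p'$ be the zero of $\varphi$ on that edge, and call $[p,p']$ a \emph{short} edge. By $\theta$-regularity, $|p-p'|\le\ell_3/\theta$.

A facet $Q\ne F_0,F_3$ of $K$ lies in a facet of $T$ that has a vertex with $\varphi>0$. That facet of $T$ shares an edge with $G_3$, and $\varphi<0$ at its vertices off this edge. So $Q$ is bounded by an edge $E=[p,q]$ of $F_3$, the edge $E'=[p',q']$ of $F_0$, and one or two short edges. In particular $|Q|\lesssim\ell_1\ell_3$. The only other possible edge of $K$ is $E_*=F_0\cap F_3$.

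For $\zeta,\zeta'\in K-K$ we have $|\zeta\times\zeta'|\lesssim\ell_1\ell_2$. This bounds every $|m_E|$ by $C\ell_1\ell_2$. Next take \eqref{eq:magic} with $\xi=\nu_3$ and $x_0=x_{F_0}$, and form the cross product with $\zeta\in K-K$:
\[
|F_3|\,|(x_{F_3}-x_{F_0})\times\zeta|\lesssim h|K|+\ell_1\ell_2\sum_Q|Q|\lesssim\ell_1^2\ell_2\ell_3 .
\]
Thus $|(x_{F_3}-x_{F_0})\times\zeta|\lesssim\ell_1\ell_3$, and in particular $|m_{E_*}|\lesssim\ell_1\ell_3$. For each $Q$, orient $E'$ from $p'$ to $q'$, counterclockwise around $F_0$, and orient $E$ from $p$ to $q$. Then
\[
2(m_E+m_{E'})=(x_{F_0}-x_{F_3})\times(x_E-x_K)+(x_{F_0}-x_Q)\times(x_{E'}-x_E),
\]
so $|m_E+m_{E'}|\lesssim\ell_1\ell_3$ as well. Now write
\[
v_Em_E+v_{E'}m_{E'}=v_E(m_E+m_{E'})+(v_{E'}-v_E)m_{E'} .
\]
The difference $v_{E'}-v_E$ is a signed sum of $(dv)_Q$ and of values on short edges. Therefore
\[
|K||P_Kv|\lesssim\ell_1\ell_3\sum_E|v_E|+\ell_1\ell_2\sum_{E\text{ short}}|v_E|+\ell_1\ell_2\sum_Q|(dv)_Q| .
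\]
By the definitions of the norms,
\[
|v_E|\le h^{-1}|E|^{1/2}|v|_{s,K},\qquad
|(dv)_Q|\le\big(|Q||K|^{-1/2}+(|Q|/h)^{1/2}\big)\|dv\|_{h,K}.
\]
Both $\ell_1^{1/2}\ell_3$ and $\ell_2\ell_3^{1/2}$ are $\lesssim|K|^{1/2}$. So each of the three terms is $\lesssim|K|^{1/2}M$, which is \eqref{eq:consistency}.
\end{proof}

\begin{corollary}[Cut meshes]\label{cor:cut}
Consider a mesh of $\theta$-regular polytopes $T$ that satisfies Assumption~\ref{ass:background} with $h_T=\diam T$. Split each $T$ by at most one hyperplane, in such a way that the resulting mesh is face-to-face. For each piece $K\subset T$, choose $h_K\in[\diam K,\diam T]$. Then Assumptions~\ref{ass:background} and~\ref{ass:shape} hold with constants independent of the cuts.
\end{corollary}
\begin{proof}
Cutting increases the counts in Assumption~\ref{ass:background} by a bounded factor, and Theorem~\ref{thm:admissible} applies to every piece.
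\end{proof}

One example is a shape-regular simplicial mesh, possibly graded, cut along the zero set of an arbitrary continuous piecewise linear function. By case (ii), the assumptions also hold for a uniform Cartesian grid with boundedly many extra grid planes per cell, at arbitrary positions. By case (i), they hold for the meshes of \cite{BN}, with $\bmesh$ quasi-uniform of size $h$.

\begin{remark}[The edge stabilization]\label{rem:cap}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:precond} use no property of the elementwise edge inner product other than \eqref{eq:upper}. On elements of type (i), the proof above gives $|\Pi P_Kv|_{s,K}\lesssim|v|_{s,K}$, so the cap in \eqref{eq:mass} may be dropped. On needles, \eqref{eq:upper} fails without it. Take the tetrahedron with vertices $0,\epsilon e_1,\epsilon e_2,e_3$ and the basis function of the edge $[0,e_3]$. The uncapped stabilization is of order $1/\epsilon$, while the right side of \eqref{eq:upper} stays bounded.
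\end{remark}

\subsection{Regular potentials of discrete functions}

For the rest of this section and in Section~\ref{sec:precond}, Assumptions~\ref{ass:background} and~\ref{ass:shape} are in force. The next lemma uses only \eqref{eq:means}.

\begin{lemma}[Lifted potentials]\label{lem:lift}
Let $k\in\{n-2,n-1\}$, $v\in V_h^k$ and $c=dv$. There is a $k$-form $\psi\in W^{1,3}(\Omega)$, with zero trace in the essential case, such that
\begin{equation}\label{eq:lift}
d\Pi\psi=c,\qquad\|\psi\|_1\lesssim\|c\|_h,\qquad|K|^{1/6}\|d\psi\|_{L^3(K)}\lesssim\|c\|_{h,K}\quad\forall K\in\mesh.
\end{equation}
If $k=n-2$, then for every facet $F$ and every Lipschitz function $\lambda$,
\begin{equation}\label{eq:stokes}
(d\Pi(\lambda\psi))_F=\int_Fd\lambda\wedge\psi+\bar\lambda_F\,c_F .
\end{equation}
If $k=0$ and $n=2$, then $\psi$ is affine on every edge.
\end{lemma}
\begin{proof}
For $k=n-1$, apply Lemma~\ref{lem:potential} to the function equal to $c_K/|K|$ on each $K$.

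Let $k=n-2$. On an element $K$, put $\xi=P_Kc$ and $c'=c-\Pi\xi$. Since $\sum_Fc'_F=0$, inequality \eqref{eq:means} gives
\[
\Big|\sum_Fc'_F\bar u_F\Big|=\Big|\sum_Fc'_F(\bar u_F-\bar u_{\partial K})\Big|\le\gamma\,|c'|_{s,K}\,|K|^{-1/6}\|\nabla u\|_{L^{3/2}(K)} .
\]
By the Hahn--Banach theorem, this functional equals $\int_Kw'\cdot\nabla u$ for some $w'$ with $|K|^{1/6}\|w'\|_{L^3(K)}\le\gamma|c'|_{s,K}$. Set $w=\xi+w'$ on $K$. Then $w$ is divergence-free in $K$, its normal trace on $F$ is the constant $c_F/|F|$, and
\[
\|w\|_K\le|K|^{1/6}\|w\|_{L^3(K)}\lesssim\|c\|_{h,K}.
\]
The normal traces match across facets, and they vanish on $\partial\Omega$ in the essential case. Lemma~\ref{lem:potential} thus provides $\psi$ with $d\psi=w$ and the stated bounds.

On each facet $F$, the distributional surface differential of the trace of $\psi$ is the constant $c_F/|F|$. If $n=2$, then $\psi$ is continuous and affine on $F$, and \eqref{eq:stokes} follows. If $n=3$, triangulate $F$, and dilate and mollify the tangential trace on each triangle. The approximations converge in $W^{2/3,3}$, hence in $L^3$ on the boundary of the triangle, and their surface curls converge uniformly. Stokes' theorem gives \eqref{eq:stokes} in the limit. The choice $\lambda=1$ shows that $d\Pi\psi=c$.
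\end{proof}

\subsection{Interpolation estimates}

Edge integrals can be controlled when the curl lies in $L^p$ with $p>2$; see \cite[Lem.~4.7]{ABDG}. A direct use of the $L^3$ norm would cost a negative power of the smallest element volume. The following version has exactly the weights that appear in \eqref{eq:lift}, and it involves the sets $U_j$ only through their volumes.

\begin{lemma}[Edge integrals]\label{lem:edge}
Let $n=3$, let $E$ be a segment in $S\in\bmesh$, and let $g\in W^{1,3}(S)^3$. Suppose that $\crl g=\sum_jf_j$ is a finite sum in which $f_j\in L^3(S)^3$ vanishes outside a measurable set $U_j\subset S$. Then
\[
\Big|\int_Eg\cdot t_E\Big|\lesssim|E|^{1/2}\Big(\|g\|_{L^6(S)}+\sum_j|U_j|^{1/6}\|f_j\|_{L^3(S)}\Big).
\]
\end{lemma}
\begin{proof}
Let $E=[p,q]$ and $L=|E|$. Shrinking $S$ towards $p$, we find a ball $B\subset S$ of radius $\gtrsim L$ whose points lie within distance $L$ of $p$. For $e\in E$ and $0<s<1$, let $B_{s,e}=e+s(B-e)\subset S$. This ball has volume $\eqsim(sL)^3$ and lies within distance $2sL$ of $e$.

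First let $g$ be smooth. Apply Stokes' theorem on the triangle $[p,q,y]$, parametrized by $e+s(y-e)$, and average over $y\in B$. This gives
\[
\Big|\int_Eg\cdot t_E\Big|\lesssim L\int_0^1(sL)^{-3}\Big(\int_{B_{s,p}}|g|+\int_{B_{s,q}}|g|+\int_E\int_{B_{s,e}}|\crl g|\,dx\,de\Big)ds .
\]
By H\"older's inequality, the first two terms contribute at most $CL\int_0^1(sL)^{-1/2}ds\,\|g\|_{L^6(S)}$. In the third term, a given point $x$ lies in $B_{s,e}$ only for $e$ in a set of length at most $4sL$. With $Z_s=\{x\in S:\dist(x,E)\le2sL\}$, we obtain
\begin{equation}\label{eq:tube}
\Big|\int_Eg\cdot t_E\Big|\lesssim L^{1/2}\|g\|_{L^6(S)}+J(\crl g),\qquad J(f):=\frac1L\int_0^1s^{-2}\int_{Z_s}|f|\,dx\,ds .
\end{equation}
We have $|Z_s|\lesssim s^2L^3$. If $f$ vanishes outside $U$, it follows that
\[
J(f)\lesssim\frac{\|f\|_{L^3(S)}}{L}\int_0^\infty s^{-2}\min\{|U|,s^2L^3\}^{2/3}ds=4L^{1/2}|U|^{1/6}\|f\|_{L^3(S)} .
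\]
In particular, $J$ is a continuous seminorm on $L^3(S)^3$, so \eqref{eq:tube} extends to $W^{1,3}(S)^3$ by density. The claim follows from $J(\crl g)\le\sum_jJ(f_j)$.
\end{proof}

\begin{lemma}[Transfer operators]\label{lem:transfer}
Let $k\in\{n-2,n-1\}$ and $\psi_H\in W_H^k$. Then $\|d\Pi\psi_H\|_h\lesssim|\psi_H|_1$. If $k>0$, then also $\|\Pi\psi_H\|_A\lesssim\|\psi_H\|_1$.
\end{lemma}
\begin{proof}
We have $d\Pi\psi_H=\Pi d\psi_H$, and $h_K^{n-j}|\sigma|\lesssim H_K^n$ for each $j$-dimensional entity $\sigma$ of $K$. Inverse estimates on the simplices of $\omega_K$ give
\[
|d\Pi\psi_H|_{s,K}^2\lesssim H_K^n\|\nabla\psi_H\|_{L^\infty(\omega_K)}^2\lesssim|\psi_H|_{1,\omega_K}^2 ,
\]
and likewise $|\Pi\psi_H|_{s,K}\lesssim\|\psi_H\|_{\omega_K}$ if $k>0$. Moreover, $\|d\Pi\psi_H\|_{h,K}\lesssim|d\Pi\psi_H|_{s,K}$. This holds by definition if $k=n-1$, and by \eqref{eq:upper} and $dd=0$ if $k=n-2$. For $k>0$, apply \eqref{eq:upper} also to $\Pi\psi_H$. Summation over $K$ completes the proof.
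\end{proof}

The central step is to split the interpolated remainder into patch functions. We localize before we interpolate, so no inverse inequality on $\mesh$ is needed.

\begin{lemma}[Localization]\label{lem:local}
Let $k\in\{n-2,n-1\}$ and $v\in V_h^k$. There are $\psi_H\in W_H^k$ and $v_z\in V_z^k$ such that
\[
dv=\sum_zdv_z+d\Pi\psi_H,\qquad\sum_z\|dv_z\|_h^2+\|\psi_H\|_1^2\lesssim\|dv\|_h^2 .
\]
If $k>0$, then also $\sum_zH_z^{-2}\|v_z\|_h^2\lesssim\|dv\|_h^2$.
\end{lemma}
\begin{proof}
Let $c=dv$ and take $\psi$ from Lemma~\ref{lem:lift}. Let $\psi_H\in W_H^k$ be its Scott--Zhang interpolant \cite{SZ}, which preserves zero traces, and put $\chi=\psi-\psi_H$. Then
\[
\|\psi_H\|_1^2+\sum_{S\in\bmesh}\big(H_S^{-2}\|\chi\|_S^2+|\chi|_{1,S}^2\big)\lesssim\|\psi\|_1^2\lesssim\|c\|_h^2 .
\]
Define $v_z:=\Pi(\lambda_z\chi)\in V_z^k$. Then $\sum_zv_z+\Pi\psi_H=\Pi\psi$, which gives the identity. The quantities
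\[
\eta_K^2:=H_K^{-2}\|\chi\|_{\omega_K}^2+|\chi|_{1,\omega_K}^2+|\psi_H|_{1,\omega_K}^2+\sum_{K'\cap\omega_K\ne\emptyset}\|c\|_{h,K'}^2
\]
satisfy $\sum_K\eta_K^2\lesssim\|c\|_h^2$ by Assumption~\ref{ass:background}. Fix $K$ and one of the boundedly many $\lambda=\lambda_z$ that do not vanish on $K$. By \eqref{eq:upper}, it suffices to show that
\begin{equation}\label{eq:goal}
\|dv_z\|_{h,K}\lesssim\eta_K,\qquad\text{and}\qquad|v_z|_{s,K}\lesssim H_K\eta_K\quad\text{if }k>0 .
\end{equation}
\begin{itemize}
\item ($k=n-1$) We have $\|dv_z\|_{h,K}\le\|\dive(\lambda\chi)\|_K\lesssim\eta_K$. By \eqref{eq:bgtrace}, $|v_z|_{s,K}^2\le h_K\|\chi\|_{\partial K}^2\lesssim H_K^2\eta_K^2$.

\item ($k=n-2$, first bound) On $K$, put $\xi=P_Kc$, $c'=c-\Pi\xi$ and $r=dv_z-\bar\lambda_{\partial K}\Pi\xi$. By \eqref{eq:stokes},
\[
r_F=\int_Fd\lambda\wedge\chi-\int_F\lambda\,d\psi_H+\bar\lambda_Fc'_F+(\bar\lambda_F-\bar\lambda_{\partial K})\,|F|\,\xi\cdot\nu_F .
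\]
Since $0\le\lambda\le1$ and $|\nabla\lambda|\lesssim H_K^{-1}$, we get
\begin{align*}
|r|_{s,K}^2\lesssim{}&h_KH_K^{-2}\|\chi\|_{\partial K}^2+H_K^n\|\nabla\psi_H\|_{L^\infty(\omega_K)}^2+|c'|_{s,K}^2\\
&+h_K|\xi|^2\sum_F|F|(\bar\lambda_F-\bar\lambda_{\partial K})^2 .
\end{align*}
The first three terms are $\lesssim\eta_K^2$, by \eqref{eq:bgtrace}, an inverse estimate on $\bmesh$, and \eqref{eq:mass}. By \eqref{eq:means}, the last term is $\lesssim h_K^2H_K^{-2}|K||\xi|^2\lesssim\|c\|_{h,K}^2$. Since $dr=0$, inequality \eqref{eq:upper} now gives
\[
\|dv_z\|_{h,K}\le|K|^{1/2}|\xi|+\gamma|r|_{s,K}\lesssim\eta_K .
\]

\item ($k=1$, $n=3$, second bound) Split an edge $E$ of $K$ into boundedly many segments, each contained in a simplex $S\subset\omega_K$. On $S$,
\[
\crl(\lambda\chi)=f_0+\sum_{K'}\lambda\,\mathbf 1_{K'\cap S}\crl\psi,\qquad f_0:=\nabla\lambda\times\chi-\lambda\crl\psi_H .
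\]
The scaled Sobolev inequality gives $\|\chi\|_{L^6(S)}\lesssim\eta_K$, and hence $|S|^{1/6}\|f_0\|_{L^3(S)}\lesssim\eta_K$. The other terms are controlled by the last bound in \eqref{eq:lift}. Lemma~\ref{lem:edge} yields $|(v_z)_E|\lesssim|E|^{1/2}\eta_K$, and so $|v_z|_{s,K}\lesssim h_K\eta_K$.
\end{itemize}
This proves \eqref{eq:goal}.
\end{proof}

\subsection{The main result}

\begin{theorem}[Regular decomposition]\label{thm:main}
Let Assumptions~\ref{ass:background} and~\ref{ass:shape} hold, and let $0<k<n$. For each $v\in V_h^k$ there are $v_z\in V_z^k$, $\psi_H\in W_H^k$ and $p\in V_h^{k-1}$ such that
\[
v=\sum_zv_z+\Pi\psi_H+dp
\]
and
\[
\sum_z\big(H_z^{-2}\|v_z\|_h^2+\|dv_z\|_h^2\big)+\|\psi_H\|_1^2\lesssim\|dv\|_h^2,\qquad\|dp\|_h\lesssim\|v\|_A .
\]
The constants depend only on $\Omega$, $N$ and $\gamma$. In particular, on the meshes of Corollary~\ref{cor:cut} they do not depend on the cuts.
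\end{theorem}
\begin{proof}
Take $v_z$ and $\psi_H$ from Lemma~\ref{lem:local}. The function $v-\sum_zv_z-\Pi\psi_H$ is closed, so by \eqref{eq:exact} it equals $dp$ for some $p$. The bound on $dp$ follows from \eqref{eq:overlap}, Lemma~\ref{lem:transfer} and $H_z\le\diam\Omega$.
\end{proof}

On the meshes of \cite{BN}, the sum $\tilde v=\sum_zv_z$ satisfies $\|h^{-1}\tilde v\|\lesssim\|dv\|$. We thus recover the decomposition of \cite[Thm.~3.11]{BN}, with a piecewise linear regular part and with the potential measured through $dp$.

For facet elements the potential can be eliminated.

\begin{corollary}[Decomposition of facet functions]\label{cor:deep}
Under the same assumptions, for each $v\in V_h^{n-1}$ there are $u_z\in V_z^{n-1}$, $\psi_H\in W_H^{n-1}$ and $\zeta_H\in W_H^{n-2}$ such that
\[
v=\sum_zu_z+\Pi\psi_H+d\Pi\zeta_H,\qquad\sum_z\|u_z\|_A^2+\|\psi_H\|_1^2+\|\zeta_H\|_1^2\lesssim\|v\|_A^2 .
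\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:local} to the potential $p$ of Theorem~\ref{thm:main}. This gives $dp=\sum_zdp_z+d\Pi\zeta_H$. Set $u_z=v_z+dp_z$, and note that $\|dp_z\|_A=\|dp_z\|_h$.
\end{proof}

\section{Auxiliary space preconditioning}\label{sec:precond}

\subsection{Abstract framework}

We use the fictitious space lemma \cite[Thm.~2.2]{HX} in the following form. Here $\kappa$ is the ratio of the largest to the smallest eigenvalue.

\begin{lemma}\label{lem:abstract}
Let $W_j$ be finite-dimensional spaces with symmetric positive definite operators $A_j$, and let $\pi_j:W_j\to V_h^k$ be linear. Suppose that
\begin{enumerate}
\item $\|\sum_j\pi_jw_j\|_A^2\le c_1\sum_j\langle A_jw_j,w_j\rangle$ for all $w_j\in W_j$;
\item each $v\in V_h^k$ can be written as $\sum_j\pi_jw_j$ with $\sum_j\langle A_jw_j,w_j\rangle\le c_2\|v\|_A^2$.
\end{enumerate}
Then $B=\sum_j\pi_jA_j^{-1}\pi_j^*$ satisfies $\kappa(BA)\le c_1c_2$.
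\end{lemma}

\subsection{Preconditioners with a patch smoother}

Let $I_z:V_z^k\to V_h^k$ be the inclusion, and define the smoother
\[
R:=\sum_zI_z(I_z^*AI_z)^{-1}I_z^* .
\]
It inverts principal submatrices of $A$ of bounded size. Let $L_k$ be the operator of the $H^1$ inner product on $W_H^k$, which decouples into scalar piecewise linear problems on $\bmesh$. For edge elements we also need the nodal stiffness operator $\langle A_0p,p\rangle=\|dp\|_h^2$ on $V_h^0$, taken modulo constants in the natural case.

\begin{theorem}\label{thm:precond}
Let Assumptions~\ref{ass:background} and~\ref{ass:shape} hold, and define
\begin{align*}
B&=R+\Pi L_{n-1}^{-1}\Pi^*+d\,\Pi L_{n-2}^{-1}\Pi^*d^*&&\text{for facet elements, }n=2,3,\\
B&=R+\Pi L_1^{-1}\Pi^*+dA_0^{-1}d^*&&\text{for edge elements, }n=3.
\end{align*}
Then $\kappa(BA)$ is bounded by a constant that depends only on $\Omega$, $N$ and $\gamma$.
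\end{theorem}
\begin{proof}
We check the two conditions of Lemma~\ref{lem:abstract}. The first follows from \eqref{eq:overlap}, Lemma~\ref{lem:transfer} and the identity $\|dp\|_A=\|dp\|_h$. The second is Corollary~\ref{cor:deep} for facet elements and Theorem~\ref{thm:main} for edge elements.
\end{proof}

\section{Diagonal smoothers and high aspect ratios}\label{sec:diag}

We now turn to the preconditioners of \cite[Sec.~4.2]{BN}. They use diagonal matrices $D_k$ on $V_h^k$ and the nodal virtual space $W_h=(V_h^0)^n$ on $\mesh$ itself:
\begin{subequations}\label{eq:BN}
\begin{align}
B&=D_1^{-1}+\Pi A_1^{-1}\Pi^*+dA_2^{-1}d^*,&&k=1,\label{eq:BN1}\\
B&=D_2^{-1}+\Pi A_1^{-1}\Pi^*+d\big(D_1^{-1}+\Pi A_3^{-1}\Pi^*\big)d^*,&&k=2,\ n=3.\label{eq:BN2}
\end{align}
\end{subequations}
Here $A_1$ and $A_3$ act on $W_h$, and $A_2$ acts on $V_h^0$. Nodal virtual functions are continuous, and they are affine on edges and on triangular facets. Throughout this section the boundary conditions are natural.

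\subsection{Robustness in two dimensions}

The next theorem treats the kind of cut used in \cite[Sec.~5.3]{BN}. The nodal inner product associated with \eqref{eq:mass} is given by
\[
\|p\|_{1,h}^2:=\|dp\|_h^2+\sum_K|K|\,\bar p_{\partial K}^2,\qquad p\in V_h^0,
\]
and is applied componentwise on $W_h$.

\begin{theorem}\label{thm:2d}
Let $n=2$. Consider a face-to-face mesh of $\theta$-regular polygons with diameters in $[\theta H,H]$. Let $\mesh$ be obtained by cutting it along any straight line, and let $\diam K\le h_K\le H$. Let $D_1$ be the diagonal of $A$, and let $A_1$ and $A_2$ be the operators of $\|\cdot\|_{1,h}$. Then, with natural boundary conditions, \eqref{eq:BN1} satisfies $\kappa(BA)\le C(\Omega,\theta)$.
\end{theorem}
\begin{proof}
The elements have boundedly many edges and are admissible by Theorem~\ref{thm:admissible}. Write $\|v\|_D^2=\sum_Fv_F^2\|b_F\|_A^2$. Then $\|v\|_A\lesssim\|v\|_D$, and \eqref{eq:upper} gives
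\begin{equation}\label{eq:diag}
\|b_F\|_A^2\lesssim\frac H{|F|}+\sum_{K\supset F}\frac1{|K|} .
\end{equation}

\emph{Step 1: the nodal spaces.} Let $p\in V_h^0$. After adding a constant to the potential of Lemma~\ref{lem:lift}, we obtain $\hat p\in H^1(\Omega)$ that equals $p$ on all edges and satisfies $|\hat p|_{1,K}\lesssim\|dp\|_{h,K}$.

Apply this to the components of $\psi_h\in W_h$ to get $\hat\psi$. Then $\|d\Pi\psi_h\|_{h,K}\le\|\dive\hat\psi\|_K$. If $\xi$ is the mean of $\psi_h$ over $\partial K$, then \eqref{eq:means} gives $|\Pi(\psi_h-\xi)|_{s,K}\lesssim h_K|\hat\psi|_{1,K}$. With \eqref{eq:upper} and $\|\Pi\xi\|_{h,K}^2=|K||\xi|^2$, we obtain
\[
\|\Pi\psi_h\|_A\lesssim\|\psi_h\|_{1,h}.
\]
So the first condition of Lemma~\ref{lem:abstract} holds.

A convex polygon with inradius $\rho$ satisfies $|K|\le\rho|\partial K|$. Hence \eqref{eq:trace}, with $x_0$ the incenter, gives $|K|\bar p_{\partial K}^2\lesssim\|\hat p\|_K^2+H^2|\hat p|_{1,K}^2$. By the Poincar\'e inequality on $\Omega$, we can therefore shift any $p$ by a constant so that $\|p\|_{1,h}\lesssim\|dp\|_h$.

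Let $v\in V_h^1$ and $c=dv$. In view of these bounds and \eqref{eq:exact}, the second condition of Lemma~\ref{lem:abstract} follows once we find $\tilde v\in V_h^1$ and $\psi_h\in W_h$ with
\begin{equation}\label{eq:2dgoal}
d(\tilde v+\Pi\psi_h)=c,\qquad\|\tilde v\|_D+\|\psi_h\|_{1,h}\lesssim\|c\|_h .
\end{equation}

\emph{Step 2: emptying the thin pieces.} Let the line be $\{\varphi=0\}$, with $\varphi$ affine and $|\nabla\varphi|=1$. We may assume that it meets $\overline\Omega$, since otherwise it can be moved to a supporting line without changing $\mesh$. Call $\max_K|\varphi|$ the depth of $K$. In each cut polygon, call one piece of least depth \emph{minor}. All other elements are \emph{major}.

Define $v^0$ to have flux $c_K$ out of each minor piece $K$ through its cut edge $F$, and no other flux. We have $|K|\le2H|F|$ by \eqref{eq:cutfacet}, and the other piece has area $\gtrsim H^2$ by \eqref{eq:homothety}. So \eqref{eq:diag} gives $\|b_F\|_A^2\lesssim1/|K|$, and $\|v^0\|_D\lesssim\|c\|_h$. The remainder $c^1=c-dv^0$ vanishes on the minor pieces, and $\|c^1\|_h\lesssim\|c\|_h$.

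\emph{Step 3: a potential that vanishes near the line.} By \eqref{eq:homothety}, each major element $K$ contains a disc of radius $2c_0H$, where $c_0=c_0(\theta)\in(0,1)$. The concentric disc $B_K$ of radius $c_0H$ lies in $\{|\varphi|\ge c_0H\}$. Put
\[
f=\sum_{K\text{ major}}c_K^1\,\mathbf 1_{B_K}/|B_K|,\qquad\text{so that}\quad\|f\|\lesssim\|c\|_h .
\]
Let $Q^\pm\subset\{\pm\varphi>c_0H\}$ be open squares of side $3\diam\Omega$ that contain $\Omega\cap\{\pm\varphi>c_0H\}$. Extend $f$ by a constant on $Q^\pm\setminus\Omega$ so that it has zero mean on $Q^\pm$. Solve $\dive\psi=f$ in $H_0^1(Q^\pm)^2$ by Lemma~\ref{lem:potential}, and extend by zero. The resulting $\psi\in H^1(\RR^2)^2$ vanishes on the strip $Z=\{|\varphi|\le c_0H\}$, and
\[
d\Pi\psi=c^1,\qquad\|\psi\|_{1,\RR^2}\lesssim\|c\|_h .
\]

\emph{Step 4: nodal approximation.} At a node $x$, let $\psi_h(x)=0$ if $|\varphi(x)|\le H$. Otherwise let $\psi_h(x)$ be the mean of $\psi$ over the disc of radius $H$ about $x$. For each element, let $U_K$ be a disc of radius $3H$ centered in $K$, and let $\mu_K$ be the mean of $\psi$ over $U_K$. These discs have bounded overlap. If $K$ has a node with $|\varphi|\le H$, then $|U_K\cap Z|\gtrsim H^2$. The Poincar\'e inequality therefore gives, for both kinds of nodes,
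\begin{equation}\label{eq:nodes}
|\psi_h(x)-\mu_K|\lesssim|\psi|_{1,U_K}\qquad\text{at every node }x\text{ of }K .
\end{equation}
The function $\psi_h$ vanishes on all cut polygons, and the edges of the uncut ones have length $\gtrsim H$. So \eqref{eq:nodes} and \eqref{eq:upper} give $\|\psi_h\|_{1,h}\lesssim\|\psi\|_{1,\RR^2}$.

Let $v^1=\Pi(\psi-\psi_h)$. The trace and Poincar\'e inequalities on $U_K$, together with \eqref{eq:nodes}, give
\[
(v_F^1)^2\lesssim|F|\,H\,|\psi|_{1,U_K}^2,\qquad F\subset K .
\]
If $F\subset Z$, then $v_F^1=0$. Otherwise the elements adjacent to $F$ have depth greater than $c_0H$, and hence area $\gtrsim H^2$ by \eqref{eq:homothety}. For those edges, \eqref{eq:diag} gives $\|b_F\|_A^2\lesssim1/(H|F|)$. Thus $\|v^1\|_D\lesssim|\psi|_{1,\RR^2}$, and $\tilde v=v^0+v^1$ satisfies \eqref{eq:2dgoal}.
\end{proof}

\subsection{Loss of robustness in three dimensions}

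Divide $\Omega=(0,1)^3$ into cubes of side $H$, where $1/H\ge4$ is an even integer. Split each cube into four triangular prisms by its two vertical diagonal planes. Let $\mesh$ be obtained by cutting along $x_3=\frac12+\epsilon$, where $0<\epsilon\le H/2$, and let $\diam K\le h_K\le2H$. By Theorem~\ref{thm:admissible}, Theorem~\ref{thm:precond} applies to these meshes uniformly in $\epsilon$ and $H$.

\begin{theorem}\label{thm:3d}
On this mesh, both preconditioners \eqref{eq:BN} satisfy
\[
\kappa(BA)\ge c\,H/\epsilon
\]
with an absolute constant $c>0$. This holds for all positive diagonal matrices $D_1,D_2$ and all symmetric positive definite $A_1,A_2,A_3$.
\end{theorem}
\begin{proof}
Choose an interior grid square in the plane $x_3=\frac12$. Let $F_1,\dots,F_4$ be its four triangles in cyclic order, oriented upward. Define functionals on $V_h^2$ and $V_h^1$ by
\[
g_2(v)=\sum_{i=1}^4(-1)^iv_{F_i},\qquad g_1=g_2\circ d .
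\]

\emph{The nodal terms vanish.} Let $q$ be continuous on the square and affine on each $F_i$. Then
\[
\sum_i(-1)^i\bar q_{F_i}=0,\qquad\sum_i(-1)^i\nabla(q|_{F_i})=0 .
\]
In the first sum, each nodal value occurs equally often with both signs. The second is the classical relation at a singular vertex \cite{SV}: the derivatives along each diagonal cancel in pairs. The $F_i$ have equal areas, so $g_k(\Pi\psi_h)=0$ for $k=1,2$ and all $\psi_h\in W_h$. Also $g_1(dp)=0$ for $p\in V_h^0$.

The diagonal terms of $B$ have the form $\sum_j\alpha_ju_ju_j^*$ with $\alpha_j>0$. Here the $u_j$ are the $b_E$ if $k=1$, and the $b_F$ and $db_E$ if $k=2$. We have shown that
\[
\langle g_k,Bg_k\rangle=\sum_j\alpha_j\,g_k(u_j)^2 .
\]
Only the four facets $F_i$ and their eight edges contribute, and $|g_k(u_j)|\le2$.

\emph{The diagonal terms are small.} Let $K$ be the thin prism above $F_i$, so that $|K|=\epsilon H^2/4$. Then $\|b_{F_i}\|_A^2\ge1/|K|\ge1/\epsilon$. Let $E$ be an edge of $F_i$ and $Q$ the vertical facet of $K$ above it. By \eqref{eq:Pfacet}, $|K||P_Kdb_E|=|x_{F_i}-x_Q|\gtrsim H$, so
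\[
\|b_E\|_A^2\ge\|db_E\|_A^2\gtrsim1/\epsilon .
\]
Let $\Lambda$ be the largest eigenvalue of $BA$. Since $B\ge\alpha_ju_ju_j^*$, we have $\Lambda\ge\alpha_j\|u_j\|_A^2$. It follows that $\langle g_k,Bg_k\rangle\lesssim\Lambda\epsilon$.

\emph{A test function.} Let $E=F_1\cap F_2$, let $E'$ be its translate in the cutting plane with the same orientation, and put $u=b_E+b_{E'}$. The flux of $du$ through the thin facet between $E$ and $E'$ is zero. Its remaining nonzero fluxes equal $\pm1$ and occur on boundedly many facets of area $\eqsim H^2$. Applying \eqref{eq:upper} first to $du$ and then to $u$, we get $\|du\|_A^2\le\|u\|_A^2\lesssim1/H$. Since $|g_1(u)|=|g_2(du)|=2$,
\[
\langle g_k,A^{-1}g_k\rangle=\sup_{v\ne0}\frac{g_k(v)^2}{\|v\|_A^2}\gtrsim H,\qquad k=1,2 .
\]
The smallest eigenvalue of $BA$ is at most $\langle g_k,Bg_k\rangle/\langle g_k,A^{-1}g_k\rangle\lesssim\Lambda\epsilon/H$.
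\end{proof}

\section{Conclusion}\label{sec:conclusion}

The regular decomposition for lowest order virtual elements extends to meshes of bounded local complexity whose elements are uniformly star-shaped, boxes, or hyperplane cuts of $\theta$-regular polytopes. With a patch smoother, it gives preconditioners that are uniform in the mesh size and in the position of the cuts. The preconditioner of Boon and Nilsson is already uniform for straight cuts of quasi-uniform, $\theta$-regular planar meshes with natural boundary conditions, but its three-dimensional versions are not.

Several cases remain outside the analysis. These include higher order spaces, the uncapped edge stabilization on needles, and facet stabilizations that are not uniformly equivalent to the one in \eqref{eq:mass}. We have also not verified Assumption~\ref{ass:shape} for cells cut by several planes in general position. Finally, the edge preconditioner still contains a scalar solve on the cut mesh, and it would be useful to move that solve to the background mesh as well.

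\begin{thebibliography}{99}

\bibitem{ABDG} C.~Amrouche, C.~Bernardi, M.~Dauge, and V.~Girault, \emph{Vector potentials in three-dimensional non-smooth domains}, Math. Methods Appl. Sci. 21 (1998), 823--864.

\bibitem{AFW} D.~N. Arnold, R.~S. Falk, and R.~Winther, \emph{Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$}, Numer. Math. 85 (2000), 197--217.

\bibitem{BaM} S.~Badia and J.~Manyer, \emph{Geometric multigrid preconditioners for unfitted discretisations of the de Rham complex}, arXiv:2610.22865.

\bibitem{BBDMR} L.~Beir\~ao da Veiga, F.~Brezzi, F.~Dassi, L.~D. Marini, and A.~Russo, \emph{Lowest order virtual element approximation of magnetostatic problems}, Comput. Methods Appl. Mech. Engrg. 332 (2018), 343--362.

\bibitem{BM} L.~Beir\~ao da Veiga and L.~Mascotto, \emph{Interpolation and stability properties of low order face and edge virtual element spaces}, arXiv:2011.12834.

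\bibitem{BN} W.~M. Boon and E.~Nilsson, \emph{Nodal auxiliary space preconditioners for mixed virtual element methods}, arXiv:2404.12823.

\bibitem{CC} S.~Cao and L.~Chen, \emph{Anisotropic error estimates of the linear virtual element method on polygonal meshes}, arXiv:1806.09069.

\bibitem{CCG21} S.~Cao, L.~Chen, and R.~Guo, \emph{A virtual finite element method for two-dimensional Maxwell interface problems with a background unfitted mesh}, arXiv:2103.04582.

\bibitem{CCG23} S.~Cao, L.~Chen, and R.~Guo, \emph{Immersed virtual element methods for electromagnetic interface problems in three dimensions}, arXiv:2202.09987.

\bibitem{CM} M.~Costabel and A.~McIntosh, \emph{On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains}, Math. Z. 265 (2010), 297--320.

\bibitem{DHH} X.~Dong, Y.~Han, and Y.~Huang, \emph{A virtual element exterior calculus framework}, arXiv:2611.09813.

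\bibitem{Guo} R.~Guo, \emph{Virtual element methods based on boundary triangulation: fitted and unfitted meshes}, arXiv:2501.04021.

\bibitem{HX} R.~Hiptmair and J.~Xu, \emph{Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces}, SIAM J. Numer. Anal. 45 (2007), 2483--2509.

\bibitem{HW} J.~Hu and H.~Wang, \emph{Finite element methods for interface problems on local anisotropic fitting mixed meshes}, arXiv:2005.05774.

\bibitem{SV} L.~R. Scott and M.~Vogelius, \emph{Norm estimates for a maximal right inverse of the divergence operator in spaces of piecewise polynomials}, RAIRO Mod\'el. Math. Anal. Num\'er. 19 (1985), 111--143.

\bibitem{SZ} L.~R. Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp. 54 (1990), 483--493.

\bibitem{Xu} J.~Xu, \emph{The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing 56 (1996), 215--235.

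\bibitem{Zhu} Y.~Zhu, \emph{Auxiliary space preconditioners for virtual element methods on polytopal meshes}, arXiv:1812.04423.

\end{thebibliography}

\end{document}
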